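\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\walk}{\textsc{Fair-Walk}}

\begin{document}

\title{Fair Submodular Maximization over a Matroid, One Swap at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
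\maketitle

\begin{abstract}
Fair submodular maximization asks for a valuable independent set of a matroid that takes
neither too few nor too many items from each of several groups. El Halabi, Tarnawski,
Norouzi-Fard and Vuong gave an algorithm that meets the group bounds in expectation, with
Chernoff-type deviations. Its approximation ratio is $1-1/e$ for monotone objectives and
$(1-r-\epsilon)/4$ in general, where $r$ depends on the constraints. Their proof combines the
analyses of continuous greedy, of a Frank--Wolfe method and of swap rounding. We replace all
three by one random walk on independent sets, whose value, expected fairness and concentration
all follow from one inequality about a single swap. The new proof also removes the $\epsilon$.
We point out that the final tail estimate of the original proof is invalid for small upper
bounds, and we give a corrected bound for that range.
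\end{abstract}

\section{Introduction}

When an algorithm selects a committee, a shortlist or a summary of a dataset, one often wants
each demographic group to be adequately represented. A common model, used for instance by
\citet{Celis2018}, partitions the $n$ items into color groups $V_1,\dots,V_C$ and requires the
selection $S$ to satisfy $\ell_c\le |S\cap V_c|\le u_c$ for each color $c$. In \emph{fair matroid
submodular maximization} (FMSM), the set $S$ must also be independent in a matroid, and the
objective is a non-negative submodular function $f$.

Without the group bounds, monotone objectives admit a $(1-1/e)$-approximation
\citep{Calinescu2011}. \citet{ElHalabi2024} showed that with them, the standard continuous
relaxation has integrality gap $\Omega(\sqrt n)$. Their main algorithmic result (Theorem~3.3
there) gets around this by imposing fairness in expectation. It provides a random independent
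set $S$ with $\E|S\cap V_c|\in[\ell_c,u_c]$ and $\E f(S)\ge\alpha\,\OPT$. Here $\alpha=1-1/e$ for
monotone $f$ and $\alpha=(1-r-\epsilon)/4$ otherwise, with $r$ as defined in
Section~\ref{sec:prelim}. The theorem also asserts that, with constant probability,
\begin{equation}\label{eq:printed}
\ell_c-\sqrt{L\ell_c}\;\le\;|S\cap V_c|\;\le\;u_c+\sqrt{Lu_c}
\quad\text{for all $c$,}\qquad\text{where } L=3\ln(2C).
\end{equation}

That proof imports three substantial results. The first is the analysis of continuous greedy,
including the refinement that removes its lower-order loss \citep{Calinescu2011}. The second is
the Frank--Wolfe method of \citet{Du2022}, which is run on the problem and on its complement. The
third is the theorem that swap rounding preserves value and produces negatively correlated,
hence concentrated, coordinates \citep{Chekuri2010}. In this work we show that none of the three
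is needed.

\subsection{Our contributions}

Our algorithm keeps a single independent set. In each step it picks a fair independent set as a
\emph{target} and makes at most one random swap toward it. Lemma~\ref{lem:swap} bounds the effect
of this step on an arbitrary submodular function. Each guarantee of Theorem~\ref{thm:main} comes
from applying that lemma to a suitable function, as listed in Table~\ref{tab:summary}.

\begin{table}[ht]
\centering
\caption{The source of each guarantee in the two proofs.}
\label{tab:summary}
\smallskip
\small
\begin{tabular}{lll}
\toprule
\bf Guarantee & \bf Original proof & \bf Here: Lemma~\ref{lem:swap} applied to\\
\midrule
Expected fairness & marginals of swap rounding & linear functions\\
Concentration & negative correlation of swap rounding & concave functions of $|S\cap V_c|$\\
Non-monotone ratio & Frank--Wolfe twice, then swap rounding & $f$ itself\\
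Monotone ratio & continuous greedy, then swap rounding & the Filmus--Ward potential\\
\bottomrule
\end{tabular}
\end{table}

There is no continuous trajectory to discretize, no rounding phase and no correlation
inequality. In the non-monotone case nothing is estimated either. The algorithm takes at most
$2n$ steps, makes $O(n^2)$ value queries, and achieves $(1-r)/4$ with no $\epsilon$. The only
structural result we use without proof is Brualdi's exchange property. Like the original
algorithm, ours solves linear problems over the feasible sets, for which we use textbook
algorithms.

\paragraph{A correction for small upper bounds.}
We prove the same Chernoff bounds that the original proof takes from swap rounding, for all
values of $\ell_c$ and $u_c$. They give \eqref{eq:printed} with probability above $0.19$, the
original constant, once every $u_c<L$ in \eqref{eq:printed} is raised to $L$. The original proof
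needs such an adjustment as well: for small $u_c$ it uses an estimate outside its range, and its
rounding step can violate \eqref{eq:printed} with probability $1-o(1)$
(Section~\ref{sec:small}).

We also obtain the unadjusted \eqref{eq:printed} for all bounds, with probability $\epsilon$ and
ratios $(1-r-\epsilon)/4$ and $1-1/e-\epsilon$ (Corollary~\ref{cor:printed}). This leaves one case
of the printed statement that we do not prove: the unadjusted upper bound for $u_c<L$ together
with the exact ratio $1-1/e$.

\subsection{Additional related work}

The step of our walk is not new. Random Greedy for matroids \citep{Buchbinder2014} also makes a
random swap toward a maximum-weight base. So does the Poisson process of \citet{Ganz2026}, which
is the work closest to ours in method. It achieves $(1-\epsilon)(1-1/e)$ under a matroid
constraint without discretization or rounding, and \citet{Kulik2026} extend it to non-monotone
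objectives. These results do not involve group bounds. What we add is that restricting the
\emph{targets} to fair sets makes the walk fair in expectation and concentrated, however
adaptively they are chosen (Lemma~\ref{lem:poisson}), and that such targets suffice for both
ratios.

For monotone objectives we use the potential function and locality inequality of
\citet{Filmus2014}, and their device of guessing one element to recover a small loss. Our short
derivation of that inequality follows its continuous analogue in \citet{Zhang2022}. Our
non-monotone recurrence is a discrete counterpart of the one in \citet{Du2022} and
\citet{Mualem2023}. \citet{Harvey2014} derived tail bounds for pipage rounding from concavity
along swaps, and we take a similar view. Our comparison with a Poisson variable uses the identity
behind the Stein--Chen method \citep{Chen1975}.

Later work on FMSM studies other trade-offs. \citet{Mahabadi2026} respect the upper bounds exactly
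and nearly meet the lower bounds, at the cost of a smaller ratio. \citet{Chekuri2026} obtain the
ratio $1/2-\epsilon$ in that setting for a constant number of colors. Under complexity
assumptions, they also rule out a constant ratio with exact fairness. We know of no other proof
of the theorem considered here.

\section{Preliminaries}\label{sec:prelim}

Let $V$ be a set of $n$ items. For a function $g:2^V\to\R$, write
$\partial_i g(S)=g(S+i)-g(S-i)$, and let $\nabla g(S)\in\R^V$ be the vector of these marginals.
The function $g$ is \emph{submodular} if every $\partial_i g$ is non-increasing under inclusion,
and \emph{monotone} if every $\partial_i g$ is non-negative. The objective $f:2^V\to\R_+$ is
submodular and is accessed through a value oracle. Algorithms may toss coins of rational bias.

\paragraph{Matroids.}
The matroid $\cI\subseteq 2^V$ is accessed through an independence oracle. We use the following
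exchange property \citep{Brualdi1969}; see \citet[Corollary~39.12a]{Schrijver2003}.

\begin{fact}\label{fact:exchange}
If $S,B\in\cI$ and $|S|=|B|$, then there is a bijection $\pi:S\setminus B\to B\setminus S$ such
that $S-a+\pi(a)\in\cI$ for every $a\in S\setminus B$.
\end{fact}

Such a bijection can be found by bipartite matching. We call the pairs $(a,\pi(a))$ the
\emph{swaps from $S$ toward $B$}. If $|S|\ne|B|$, we first pad the smaller set with dummy items,
which affect neither independence nor function values and are discarded after the swap. There are
at most $n$ swaps.

\paragraph{Fair Matroid Submodular Maximization (FMSM).}
The colors $V_1,\dots,V_C$ partition $V$ and have integer bounds $0\le\ell_c\le u_c$. We may assume
$u_c\le n$. A set $S$ is \emph{fair} if $|S\cap V_c|\in[\ell_c,u_c]$ for all $c$, and
\emph{feasible} if it is fair and independent. The family $\cF$ of feasible sets is assumed to be
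non-empty, and $O\in\cF$ denotes a set of maximum value $f(O)=\OPT$. With $P_\cF$ the convex hull
of the indicator vectors $\1_S$ for $S\in\cF$, let
\[
r=\min_{x\in P_\cF}\min\{\|x\|_\infty,\ \|\1-x\|_\infty\}.
\]

We need two standard lemmas. The first is essentially in \citet{ElHalabi2023}, and the second is
due to \citet{Buchbinder2014}. Both have short proofs, which we include in
Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:linear}
The following can be done in polynomial time.
\begin{enumerate}
\item[(a)] Given weights on $V$, find a maximum-weight feasible set. Given also $v\in V$, do the
same among the feasible sets containing $v$, or report that there are none.
\item[(b)] Sample a feasible set $S_0$ such that either $\PP[i\notin S_0]\ge 1-r$ for all $i$, or
$\PP[i\in S_0]\ge 1-r$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sampling}
If $g$ is non-negative and submodular, and a random set $R$ satisfies $\PP[i\notin R]\ge q$ for
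every $i\in V$, then $\E g(R)\ge q\,g(\emptyset)$.
\end{lemma}

\section{Algorithms with expected fairness}

In this section we prove the following theorem. Recall that $L=3\ln(2C)$.

\begin{theorem}\label{thm:main}
There is a polynomial-time algorithm for FMSM that returns a random set $S\in\cI$ with the
following properties.
\begin{enumerate}
\item[(i)] $\E f(S)\ge\alpha\,\OPT$, where $\alpha=1-1/e$ for monotone $f$ and $\alpha=(1-r)/4$ in
general.
\item[(ii)] $\E|S\cap V_c|\in[\ell_c,u_c]$ for every color $c$.
\item[(iii)] With probability more than $0.19$, all colors $c$ satisfy
\[
\ell_c-\sqrt{L\ell_c}\;\le\;|S\cap V_c|\;\le\;\bar u_c+\sqrt{L\bar u_c},
\qquad\text{where }\bar u_c=\max\{u_c,L\}.
\]
\end{enumerate}
\end{theorem}

We first define the walk and prove (ii) and (iii) for any choice of targets. We then choose the
targets so as to obtain (i).

\subsection{The walk and its fairness}\label{sec:walk}

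Let $\delta=1/(2n)$. In Algorithm~\ref{alg:walk}, the initial set may be random, and the rule for
choosing targets may be randomized and may depend on the whole past.

\begin{algorithm}[ht]
\caption{\walk}\label{alg:walk}
\begin{algorithmic}[1]
\STATE Start from a set $S_0\in\cF$
\FOR{$t=0,1,2,\dots$}
\STATE Choose a target $B_t\in\cF$ and compute the swaps from $S_t$ toward $B_t$
\STATE Select at most one swap $(a,b)$, each with probability $\delta$
\STATE Set $S_{t+1}\gets S_t-a+b$, or $S_{t+1}\gets S_t$ if no swap was selected
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every $S_t$ is independent, by Fact~\ref{fact:exchange}.

\begin{lemma}\label{lem:swap}
For every submodular $g:2^V\to\R$,
\[
\E[g(S_{t+1})\mid S_t,B_t]\;\ge\;g(S_t)+\delta\,\ip{\nabla g(S_t)}{\1_{B_t}-\1_{S_t}}.
\]
\end{lemma}
\begin{proof}
The swap $(a,b)$ changes $g$ by
$\partial_b g(S_t-a)-\partial_a g(S_t)\ge\partial_b g(S_t)-\partial_a g(S_t)$.
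Sum this over the swaps. Each item of $B_t\setminus S_t$ occurs once as $b$, each item of
$S_t\setminus B_t$ occurs once as $a$, and dummy items contribute zero.
\end{proof}

For linear $g$ the lemma applies to both $g$ and $-g$, so
\begin{equation}\label{eq:marginals}
\E\1_{S_{t+1}}=(1-\delta)\,\E\1_{S_t}+\delta\,\E\1_{B_t}.
\end{equation}
By induction $\E\1_{S_t}\in P_\cF$, so every $S_t$ satisfies (ii). Next we show that the color
counts obey the exponential moment bounds of Poisson variables.

\begin{lemma}\label{lem:poisson}
Fix a color $c$ and let $X_t=|S_t\cap V_c|$. Suppose that $\gamma>0$ and $\mu=u_c$, or that
$-1<\gamma<0$ and $\mu=\ell_c$. Then $\E(1+\gamma)^{X_t}\le e^{\gamma\mu}$ for all $t$.
\end{lemma}
\begin{proof}
Let $Z$ be Poisson with mean $\mu$, so that $\E(1+\gamma)^Z=e^{\gamma\mu}$. Put
$h(y)=\max\{y,0\}$ in the first case and $h(y)=\max\{-y,0\}$ in the second. For integers $x$ we
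have $\sum_{j\in\Z}(1+\gamma)^j h(x-j)=K(1+\gamma)^x$, where
$K=\sum_{y\in\Z}(1+\gamma)^{-y}h(y)$ is positive and finite. It therefore suffices to prove
\begin{equation}\label{eq:hinge}
\E h(X_t-j)\le\E h(Z-j)\qquad\text{for all } j\in\Z .
\end{equation}
We use induction on $t$. By monotonicity of $h$ and Jensen's inequality,
$h(x-j)\le h(\mu-j)\le\E h(Z-j)$ for all real $x\in[\ell_c,u_c]$. This settles $t=0$. By (ii) it
also settles $j\le0$ and $j\ge n$ for every $t$, because $h(\cdot-j)$ is then affine on $[0,n]$.

Now let $0<j<n$, and apply Lemma~\ref{lem:swap} to the submodular function
$S\mapsto-h(|S\cap V_c|-j)$. Write $y=X_t-j$. At $S_t$, the marginal of $h(|S\cap V_c|-j)$ is
$h(y)-h(y-1)$ for each of the $y+j$ items of $S_t\cap V_c$. By convexity it is at most
$h(y+1)-h(y)$ for every item of $V_c$. Since $B_t$ is fair, its marginals sum to at most
$\mu\,(h(y+1)-h(y))$ in both cases. Hence $\E h(X_{t+1}-j)\le\E H(X_t-j)$, where
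\begin{align}
H(y)&=h(y)+\delta\mu\,\bigl(h(y+1)-h(y)\bigr)-\delta(y+j)\bigl(h(y)-h(y-1)\bigr)\label{eq:H1}\\
&=\delta\mu\,h(y+1)+\bigl(1-\delta(\mu+j+1)\bigr)h(y)+\delta j\,h(y-1).\label{eq:H2}
\end{align}
The second line uses $y\,(h(y)-h(y-1))=h(y)$, which holds for all integers $y$.

The coefficients in \eqref{eq:H2} are non-negative because $\mu+j+1\le2n$. So the induction
hypothesis for $j-1$, $j$ and $j+1$ gives $\E H(X_t-j)\le\E H(Z-j)$. Finally, the Poisson identity
$\E[Z\varphi(Z)]=\mu\,\E\varphi(Z+1)$ shows that at $y=Z-j$ the last two terms of \eqref{eq:H1}
cancel in expectation. Thus $\E H(Z-j)=\E h(Z-j)$, which proves \eqref{eq:hinge} for $t+1$.
\end{proof}

Property (iii) now follows by the usual calculation. Put
$\beta(\gamma)=e^\gamma/(1+\gamma)^{1+\gamma}$. Markov's inequality gives the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\begin{aligned}
\PP[X_t\ge(1+\gamma)u]&\le\beta(\gamma)^{u} &&\text{for $\gamma>0$ and $u\ge u_c$},\\
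\PP[X_t\le(1+\gamma)\ell_c]&\le\beta(\gamma)^{\ell_c} &&\text{for $-1<\gamma<0$}.
\end{aligned}
\end{equation}
By Taylor's formula, $-\ln\beta(\gamma)=\gamma^2\int_0^1\frac{1-s}{1+s\gamma}\,ds$. The integral is
at least $1/2$ for $\gamma\le0$, and at least $2\ln2-1>0.38$ for $\gamma\le1$. For the upper tail,
take $u=\bar u_c$ and $\gamma=\sqrt{L/\bar u_c}\le1$. For the lower tail, take
$\gamma=-\sqrt{L/\ell_c}$ if $\ell_c>L$; otherwise the lower bound in (iii) is vacuous. By a union
bound, the inequalities in (iii) fail for $S_t$ with probability at most
\[
Ce^{-0.38L}+Ce^{-L/2}=C(2C)^{-1.14}+C(2C)^{-1.5}\le2^{-1.14}+2^{-1.5}<0.81 .
\]

Each algorithm below returns a set $S_t$ from a run of \walk{} whose length $t$ and target rule are
chosen before that run begins. Both therefore satisfy (ii) and (iii), and only (i) remains.

\subsection{Non-monotone case}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for general $f$]
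Draw $S_0$ as in Lemma~\ref{lem:linear}(b), and let $B_t$ be a feasible set of maximum weight for
the weights $\nabla f(S_t)$. Return $S_T$, where $T\le 2n$ is the least integer with
$(1-\delta)^T\le1/2$.

By the choice of $B_t$ and by submodularity,
\begin{align*}
\ip{\nabla f(S_t)}{\1_{B_t}-\1_{S_t}}
&\ge\sum_{i\in O\setminus S_t}\partial_i f(S_t)-\sum_{i\in S_t\setminus O}\partial_i f(S_t)\\
&\ge f(S_t\cup O)+f(S_t\cap O)-2f(S_t).
\end{align*}
Let $q_t=(1-r)(1-\delta)^t$. By \eqref{eq:marginals}, either $\PP[i\notin S_t]\ge q_t$ for all $i$,
or $\PP[i\in S_t]\ge q_t$ for all $i$. In the first case, apply Lemma~\ref{lem:sampling} to
$g(R)=f(O\cup R)$ with $R=S_t$. In the second, apply it to $g(R)=f(O\setminus R)$ with
$R=V\setminus S_t$. Either way, $\E[f(S_t\cup O)+f(S_t\cap O)]\ge q_t\,\OPT$.
Lemma~\ref{lem:swap} now gives
\[
\E f(S_{t+1})\ge(1-2\delta)\,\E f(S_t)+\delta(1-\delta)^t(1-r)\,\OPT,
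\]
and hence, by induction,
\[
\E f(S_t)\ge\bigl[(1-\delta)^t-(1-2\delta)^t\bigr](1-r)\,\OPT .
\]
To evaluate the bracket at $t=T$, put $z=(1-\delta)^T$ and $d=\delta(1-\delta)^{T-1}$. The choice of
$T$ means that $z\le1/2<z+d$. Also
$(1-2\delta)^T\le(1-2\delta)(1-\delta)^{2T-2}=z^2-d^2$. So the bracket is at least
$z-z^2+(1/2-z)^2=1/4$.
\end{proof}

The terms $f(S_t\cup O)$ and $f(S_t\cap O)$ correspond to the two norms in the definition of $r$.
This is why no separate run on the complement problem is needed.

\subsection{Monotone case}

Here the weights are expectations, which we estimate as follows. Let $\eta=1/(9n^2)$. Suppose that
we can sample a random vector in $[0,1]^V$ with mean $w$, and let $\hat w$ be the average of
$(n/\eta)^2$ fresh independent samples. Each coordinate of $\hat w$ has standard deviation at most
$\eta/(2n)$, so $\E\|\hat w-w\|_1\le\eta/2$. A set that maximizes the weight $\hat w$ over some
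family is within $\|\hat w-w\|_1$ of optimal for $w$, so its expected loss is less than $\eta$. We
call such a set a \emph{sampled maximizer} of $w$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for monotone $f$]
By Lemma~\ref{lem:linear}(a), we may assume that items lying in no feasible set have been deleted.
If $V=\emptyset$ or $f(V)=0$, any feasible set is optimal. Otherwise scale $f$ so that $f(V)=1$,
and take $O$ non-empty, as monotonicity allows. Every singleton has value at most $\OPT$. By
subadditivity, $\OPT\ge1/n$, and some $v^*\in O$ has $f(\{v^*\})\ge\OPT/n\ge1/n^2=9\eta$.

\emph{The potential.}
Fix $v\in V$ and put $f_v(R)=f(R+v)$. Let $S(p)$ keep each item of $S$ independently with
probability $p$. Define the polynomial $\psi_S(p)=\E f_v(S(p))$ and the potential
\[
g_v(S)=\int_0^1e^{p-1}\,\frac{\psi_S(p)-\psi_S(0)}{p}\,dp .
\]
Since $\psi_{S+i}(p)-\psi_{S-i}(p)=p\,\E\,\partial_if_v(S(p))$, we have
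\begin{equation}\label{eq:gradient}
\nabla g_v(S)=\int_0^1e^{p-1}\,\E\nabla f_v(S(p))\,dp .
\end{equation}
Thus $g_v$ is submodular with marginals in $[0,1]$, and $0\le g_v\le n$. Moreover,
$\nabla g_v(S)$ is the mean of the random vector $e^{p-1}\nabla f_v(S(p))\in[0,1]^V$ for uniform
$p\in[0,1]$.\footnote{Finite precision suffices. Let $N=2n(n+2)/\eta$, draw $p$ uniformly from
$\{1/N,2/N,\dots,1\}$, and round $e^{p-1}$ down to a multiple of $1/N$. Each coordinate of the
integrand in \eqref{eq:gradient} is $(n+1)$-Lipschitz in $p$, so the mean moves by at most
$n(n+2)/N=\eta/2$ in $\ell_1$-norm. A sampled maximizer still loses at most $\eta$ in
expectation.}

The chain rule gives $\psi_S'(p)=\E\ip{\nabla f_v(S(p))}{\1_S}$. Monotonicity and submodularity
give $\ip{\nabla f_v(R)}{\1_O}\ge f_v(R\cup O)-f_v(R)\ge\OPT-f_v(R)$ for every $R$. So whenever
$v\in S$,
\begin{equation}\label{eq:locality}
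\begin{aligned}
\ip{\nabla g_v(S)}{\1_O-\1_S}
&\ge\int_0^1e^{p-1}\bigl(\OPT-\psi_S(p)-\psi_S'(p)\bigr)\,dp\\
&=(1-1/e)\,\OPT-f(S)+f(\{v\})/e,
\end{aligned}
\end{equation}
because $e^{p-1}(\psi_S+\psi_S')$ is the derivative of $e^{p-1}\psi_S$.

\emph{The walk.}
Let $\cA_v$ be the following run of \walk{}. Start from a feasible set containing $v$. Let $B_t$
be a sampled maximizer of $\nabla g_v(S_t)$ among the feasible sets containing $v$. Return
$S_\tau$, where $\tau$ is drawn in advance, uniformly from $\{0,\dots,T-1\}$ with
$T=n/(\delta\eta)$. The item $v$ lies in every target, so it is never swapped out.

For $v=v^*$ the set $O$ is a candidate target, and $f(\{v\})/e\ge3\eta$. Lemma~\ref{lem:swap} and
\eqref{eq:locality}, less the sampling loss $\eta$, give
\[
\E g_v(S_{t+1})-\E g_v(S_t)\ge\delta\bigl((1-1/e)\,\OPT-\E f(S_t)+2\eta\bigr).
\]
Summed over $t<T$, the left side is at most $n=\delta T\eta$. Hence $\cA_{v^*}$ satisfies
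$\E f(S_\tau)\ge(1-1/e)\,\OPT+\eta$.

\emph{Choosing $v$.}
Let $w_v$ be the expected value of the output of $\cA_v$. Running each $\cA_v$ once yields a random
vector in $[0,1]^V$ with mean $w$. Let $\{v\}$ be a sampled maximizer of $w$ among the singletons,
and return the output of a fresh run of $\cA_v$. Its expected value is at least
$w_{v^*}-\eta\ge(1-1/e)\,\OPT$. All sample sizes and run lengths are polynomial in $n$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Small upper bounds}\label{sec:small}

For colors with $u_c\ge L$, the inequalities in (iii) are exactly those in \eqref{eq:printed}.
\citet[Appendix~B.2]{ElHalabi2024} derive \eqref{eq:printed} for all colors from the Chernoff
bounds \eqref{eq:chernoff}, by using $\beta(\gamma)\le e^{-0.38\gamma^2}$ at
$\gamma=\sqrt{L/u_c}$. Wherever this step is valid, it applies to our algorithm too. However, the
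estimate is false for $\gamma\ge1.1$, and the next example shows that a better analysis of the
rounding step alone cannot repair it.

\begin{example}[Balls into bins]
Let $V$ be a $C\times C$ grid. A set is independent if it has at most one item in each row. The
colors are the columns, with $\ell_c=u_c=1$. The point $x=\1/C$ is the average of the $C$ cyclic
diagonals, so $x\in P_\cF$. Swap rounding merges these bases by exchanges within rows, with a fresh
coin for each exchange. Each row therefore ends up in an independent, uniformly random column. With
probability $1-o(1)$, some column receives $(1+o(1))\ln C/\ln\ln C$ items \citep{Raab1998}. For
large $C$ this exceeds the bound $1+\sqrt{3\ln(2C)}$ in \eqref{eq:printed}.
\end{example}

If a loss of $\epsilon$ in the ratio is allowed, as it is in the original non-monotone statement,
then \eqref{eq:printed} can be kept for all bounds. The constant probability then depends on
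$\epsilon$.

\begin{corollary}\label{cor:printed}
For every $\epsilon\in(0,1)$, a polynomial-time algorithm returns a set $S\in\cI$ that satisfies
(ii), satisfies \eqref{eq:printed} with probability at least $\epsilon$, and has
$\E f(S)\ge\alpha\,\OPT$. Here $\alpha=(1-r-\epsilon)/4$ in general and $\alpha=1-1/e-\epsilon$ for
monotone $f$.
\end{corollary}
\begin{proof}
With probability $\epsilon$, return any feasible set. Otherwise run the algorithm of
Theorem~\ref{thm:main}. Since $f\ge0$, the ratio drops by a factor of at most $1-\epsilon$.
\end{proof}

\section{Future directions}

We do not know whether \eqref{eq:printed} can be achieved for arbitrary upper bounds with the exact
ratio $1-1/e$ and an absolute constant probability. A test case is submodular bipartite matching
in which the $C$ vertices on one side may have degree $O(\sqrt{\log C})$. It would also be
interesting to know whether a different rule for choosing targets improves the constant $1/4$. By
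Section~\ref{sec:walk}, any such rule would keep both fairness guarantees.

\appendix

\section{Missing proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
(a) Fair sets of size $m$ exist exactly when $\sum_c\ell_c\le m\le\sum_c\min\{u_c,|V_c|\}$. For
such $m$ they are the bases of a matroid, as observed by \citet{ElHalabi2020}. To check base
exchange, let $X,Y$ be two of them and let $a\in X\setminus Y$ have color $c$. If $Y\setminus X$
has an item $b$ of color $c$, then $X-a+b$ is fair. Otherwise $|X\cap V_c|>|Y\cap V_c|$, so some
color $d$ has $|X\cap V_d|<|Y\cap V_d|$. Then $X-a+b$ is fair for any $b\in Y\setminus X$ of color
$d$.

A set $X$ is independent in this matroid exactly when $|X\cap V_c|\le u_c$ for all $c$ and
$\sum_c\max\{\ell_c,|X\cap V_c|\}\le m$. For two matroids, a maximum-weight common independent set
of a given size can be found in polynomial time, if one exists
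\citep[Section~41.3]{Schrijver2003}. Apply this to $\cI$ and the matroid above for each $m$, and
keep the best set. To force an item $v$, add $2\|w\|_1+1$ to its weight, where $w$ is the weight
vector.

(b) By (a), we can optimize linear functions over the $0/1$ polytope $P_\cF$ in polynomial time.
Hence we can also separate over it, and write any of its rational points as a convex combination
of vertices \citep[Theorems~6.4.9 and~6.5.11]{GLS1988}. Solve the two linear programs
$\min_{x\in P_\cF}\|x\|_\infty$ and $\min_{x\in P_\cF}\|\1-x\|_\infty$. Decompose the solution with
the smaller optimum, and draw $S_0$ according to the coefficients.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Number the items so that $p_i=\PP[i\in R]$ is non-increasing in $i$. Put $p_{n+1}=0$ and
$[i]=\{1,\dots,i\}$. Submodularity gives
$g(R)\ge g(\emptyset)+\sum_{i\in R}\bigl(g([i])-g([i-1])\bigr)$. Taking expectations and
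regrouping,
\[
\E g(R)\ge(1-p_1)\,g(\emptyset)+\sum_{i=1}^n(p_i-p_{i+1})\,g([i])\ge q\,g(\emptyset).\qedhere
\]
\end{proof}

\end{document}
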